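# Nearly Matching the Best Combination of a Few Static Heuristics in Exhaustive Search

Claude

*Autonomous unpublished manuscript*

## Abstract

Methods that select a branching heuristic from a pool are usually compared with the best single heuristic in hindsight. A solver that changes heuristic from node to node can be exponentially faster than this baseline. We show that this stronger benchmark can be nearly matched for exhaustive search, that is, for refuting an instance or listing its solutions.

Consider $K$ heuristics, each of which is either static, or history-free and consulted through its own search tree. Let $S$ be the size of the smallest search tree that combines them. We give a deterministic algorithm that solves an instance $P$ in time $S\cdot(K+\log(|P|S))^{O(K)}\cdot\mathrm{poly}(|P|)$, without rewards or training. For fixed $K$, it is also within a polynomial factor in $|P|$ of every combination that restarts and stores polynomially many nogoods, provided these are expressed by intervals of the heuristics' search orders. An almost optimal combination can be output in time $S^{1+\varepsilon}\mathrm{poly}(|P|)$ for fixed $K$ and $\varepsilon$. When propagation is a black box, an overhead exponential in $K$ is necessary, and no polynomial guarantee is possible for two arbitrary heuristics that react to each other's decisions.

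## 1 Introduction

A Constraint Satisfaction Problem (CSP) asks for values of finitely many variables that meet a given set of constraints. Complete solvers alternate between propagation, which removes inconsistent values, and branching, which divides what remains. Their running time depends heavily on the *branching heuristic*, and no known heuristic wins on all instances.

This has led to solvers that choose from a pool of heuristics while they search. Xia and Yap [2018] let a bandit algorithm choose at every node. Wattez *et al.* [2020] choose at every restart. Koriche *et al.* [2022] arrange these choices as a tournament along the restart sequence of Luby *et al.* [1993]. They prove that, if rewards converge, the tournament eventually selects the heuristic with the best limiting reward.

The yardstick in these studies is the *virtual best solver*, which runs the best single heuristic for each instance. In terms of solving time, it is matched within a factor $K$ by running all $K$ heuristics side by side, and better time-sharing schedules can be learned across instances [Streeter *et al.*, 2007]. But a good heuristic near the root may be a poor one further down, and a nogood found by one heuristic may help another. So there is a more demanding question behind heuristic selection:

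*Can a solver be almost as fast as the best way of combining its heuristics, chosen with full knowledge of the instance?*

Two earlier results bear on this question. On $n$ Boolean variables, a backtracking tree of size $S$ can be matched in time $n^{O(\log S)}$ [Ehrenfeucht and Haussler, 1989; Beame and Pitassi, 1996]. For unrestricted branching, finding such trees in polynomial time would contradict the Exponential Time Hypothesis (ETH) [de Rezende, 2021]. The closest work comes from databases. Abo Khamis *et al.* [2016] show that if a $K$-dimensional space is covered by $C$ dyadic boxes, accessed through an oracle, then this can be established in time $\tilde O(C^{K/2})$. They also show that this exponent is optimal for geometric resolution. Once a pool is viewed geometrically, as we do below, their algorithm takes time $S^{K/2}\mathrm{poly}(|P|)$ for fixed $K\ge2$. For eight heuristics, this is the fourth power of the benchmark.

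We obtain the exponent $1$ for every fixed $K$, and $1+o(1)$ whenever $K=o(\log S/\log\log S)$. Our algorithm, called *Optimistic Hybrid Search* (OHS), never checks that it has completed a search tree. It repeatedly tests the leaves of the smallest tree that might still work. After a prescribed number of rounds, a counting argument shows that no solution can have been missed.

The result has two restrictions. First, the benchmark is the cost of exhaustive search, so it does not account for a lucky early solution. Second, each heuristic must be described by one fixed tree. This is exact for static heuristics, and it means that a dynamic heuristic proposes decisions from its own search tree. We show that the second restriction cannot be dropped when propagation is a black box.

Section 2 studies an abstract search problem over boxes. Section 3 applies it to heuristics, restarts and nogoods, and Section 4 gives lower bounds. The study is theoretical, and all proofs are in the appendix.

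## 2 Box Search

We write $[K]=\{1,\dots,K\}$ and take logarithms in base 2. Let $\mathcal T_1,\dots,\mathcal T_K$ be full binary trees of depth at most $D$, with $D\ge1$. The leaves of $\mathcal T_k$, from left to right, form an ordered set $\Omega_k$. We identify each node with the interval of leaves below it.

A *box* in $X=\Omega_1\times\dots\times\Omega_K$ is a product of nonempty intervals, called its *sides*. A *test* declares a box either *open* or *closed*. We make two assumptions:

1. A box contained in a closed box is closed.
2. A box consisting of one point is closed.

Testing a box, or asking whether a node is a leaf, counts as one step. The task is to find closed boxes that cover $X$.

A *cut* divides a box in two by splitting one side into two intervals. A *cutting tree* starts from $X$ and applies cuts recursively, and its *size* is its number of leaves. A *strategy* is a cutting tree whose leaves are closed. Our benchmark $S$ is the smallest size of a strategy. Both the coordinate and the position of every cut are thus optimized in hindsight.

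OHS maintains a partition of each $\Omega_k$ into nodes of $\mathcal T_k$, called *blocks*. A box is *aligned* if its sides are unions of blocks. An aligned box is *terminal* if it is closed, or if one of its sides is a single block with at least two elements. In the second case, the box is a request to refine that block.

A *hierarchy* for coordinate $k$ is a full binary tree whose leaves are the blocks, in order. Given one hierarchy per coordinate, a box is *canonical* if each side is a node of its hierarchy. A *canonical tree* is a cutting tree in which each cut replaces a side by its two children in the hierarchy.

**Algorithm 1: Optimistic Hybrid Search (OHS)**

```
Start with one block per coordinate, and an empty list C
for each phase 1, ..., KD + 1 do
    Let ℓ ≥ 1 be least such that each coordinate has at most 2^ℓ blocks
    Build a hierarchy of height at most ℓ for each coordinate
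    Regard all canonical boxes as untested
    for each round 1, ..., (ℓ + 1)^K do
        Compute a smallest canonical tree none of whose leaves
            has been tested and found non-terminal
        Test all its untested leaves
    for each tested terminal box B do
        if B is closed then add B to C
        else mark a side of B that is a block with at least two elements
    Replace each marked block by its two children
return C
```

The optimistic tree is computed by dynamic programming, as in AO* search [Nilsson, 1980] and optimal dyadic partitioning [Donoho, 1997]. The stopping rule adapts the classical bound on decision tree depth by a product of certificate sizes [Blum and Impagliazzo, 1987; Tardos, 1989]. A point belongs to few canonical boxes, and each round uses up one of them until the point is covered. Rebuilding the hierarchies in every phase keeps their height logarithmic in the work done.

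**Theorem 1.** *OHS returns closed boxes that cover $X$. It makes at most $2(KD+1)\,S\,(2\lambda)^{2K}$ tests and runs in time*

$$S\cdot(2\lambda)^{3K}\cdot\mathrm{poly}(K,D),\qquad\text{where }\lambda=O\big(\log(2DS)+K\log(2K)\big).$$

The algorithm does not need to know $S$. The boxes it returns may overlap, and need not be the leaves of any strategy. For a fixed number of coordinates, a different algorithm also identifies a good strategy.

**Proposition 1.** *For every fixed $K$ and $\varepsilon>0$, a deterministic algorithm outputs a strategy in time $S^{1+\varepsilon}\mathrm{poly}(D)$, and hence of at most that size. The polynomial depends on $K$ and $\varepsilon$.*

## 3 Best Heuristic Combination

We now turn each heuristic into one coordinate of a box search problem.

### 3.1 Constraint Satisfaction

Let $P$ be a CSP instance of size $|P|$, with explicitly listed domains, and let $\Omega$ be its set of complete assignments. We assume that generalized arc consistency (GAC) can be enforced in polynomial time. The *closure* of an instance is the product of the domains that remain after doing so. The MAC algorithm branches on *decisions*, with $x=v$ on the left and $x\ne v$ on the right. It reaches a leaf when the closure is empty or is a single assignment, which is then a solution.

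We represent a heuristic $h_k$ by a full binary tree $\mathcal T_k$ of decisions whose leaves are the assignments in $\Omega$. The decision at a node must be computable in polynomial time from the branch leading to it. The depth is at most $D=\sum_x|\mathtt{dom}(x)|\le|P|$. When *consulted* on a closure $E$ with at least two assignments, $h_k$ proposes the decision at the deepest node of $\mathcal T_k$ that contains $E$. This covers two kinds of heuristics.

- A *static* heuristic has a list of all pairs $(x,v)$, and picks the first pair that the current domains leave undecided. Let $\mathcal T_k$ follow this list without propagation. At the deepest node containing $E$, all earlier pairs are decided in $E$ and the node's own pair is not. So consulting $\mathcal T_k$ is exactly applying the heuristic.
- A *history-free dynamic* heuristic, such as `dom` or `dom/ddeg`, depends only on the current branch. Let $\mathcal T_k$ be its MAC tree, extended lexicographically below the leaves. Consulting it throughout reproduces its usual search. In a combination, it proposes decisions from this tree and does not rescore the variables. Heuristics that learn weights fit this description only if the weights are frozen.

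Each tree orders $\Omega$ in its own way, and we take $X=\Omega^K$ with these $K$ orders. For a box $B=I_1\times\dots\times I_K$, let $P|B$ be $P$ together with $K$ constraints, the $k$th saying that the assignment lies in $I_k$. An interval is a union of at most $2D$ nodes, each of which is a Cartesian product, so GAC on $P|B$ takes polynomial time.

We declare $B$ *closed* if the closure of $P|B$ has at most one element. Replacing a constraint by a stronger one can only shrink the closure. Both assumptions of Section 2 follow.

### 3.2 Switching and Learning

The benchmark $S$ can be exponentially smaller than the cost of the virtual best solver. Take the eight clauses over Boolean variables $x,y,z$, and add $m$ unconstrained Boolean variables $w_1,\dots,w_m$. The static orders $(x,w_1,\dots,w_m,y,z)$ and $(y,w_1,\dots,w_m,x,z)$ each produce more than $2^m$ leaves. Consulting the first order and then the second produces four.

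To account for learning, associate with a box $C$ the *nogood* $\neg C$. This is the constraint that forbids the assignments lying in all sides of $C$. A *derivation* of length $L$ and memory $s$ consists of boxes $B_1,\dots,B_L$ and stores $N_0=\emptyset,N_1,\dots,N_L$, each holding at most $s$ boxes, such that:

1. the closure of $P|B_t$, with the nogoods of $N_{t-1}$ added, has at most one element;
2. $\bigcup N_t\subseteq B_t\cup\bigcup N_{t-1}$;
3. $\bigcup N_L=X$.

A derivation may visit subproblems in any order, propagate its nogoods, merge them and forget them.

One example is a *restarting solver with prefix nogoods*. Each of its runs consults one heuristic $h_k$ and explores left branches first. Suppose that the last right branch taken before a restart belongs to node $u$ of $\mathcal T_k$. The solver then forbids, in all later runs, the assignments that precede the right child of $u$. This is a variant of nogood recording from restarts [Lecoutre *et al.*, 2007]. The reduced nogoods of that paper omit implied decisions, need not be boxes, and are not covered here.

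**Proposition 2.** *For any instance and any pool as in Section 3.1:*

*(a) If an exhaustive MAC search consults a freely chosen heuristic at each node and has $L$ leaves, then $S\le L$.*

*(b) If a restarting solver with prefix nogoods exhausts the instance after $L$ leaves in total, then there is a derivation of length $L$ and memory $K$. This holds for every restart scheme and every selection policy.*

*(c) If there is a derivation of length $L$ and memory $s$, then $S\le L\,(2s\lceil\log L\rceil+1)^K$.*

Combining this with Theorem 1 gives our main result.

**Theorem 2.** *For any instance $P$ and any pool of $K$ heuristics as in Section 3.1, OHS lists all solutions, or establishes that there are none, in time*

$$S\cdot\big(K+\log(|P|S)\big)^{O(K)}\cdot\mathrm{poly}(|P|).$$

*For every derivation of length $L$ and memory $s$, its running time is also at most*

$$L\cdot s^{O(K)}\cdot\big(K+\log(|P|L)\big)^{O(K)}\cdot\mathrm{poly}(|P|).$$

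*The degree of $\mathrm{poly}$ does not depend on $K$.*

Since $\log S\le D\le|P|$, a fixed pool gives a simple statement. No way of switching between its heuristics, restarting, and storing polynomially many box nogoods beats OHS on exhaustive search by more than a polynomial factor in $|P|$. The first bound remains $S^{1+o(1)}\mathrm{poly}(|P|)$ as long as $K=o(\log S/\log\log S)$.

## 4 Lower Bounds

We examine in turn the dependence on memory, the size of the pool, and the restriction on dynamic heuristics.

### 4.1 Memory

The factor $s^{O(K)}$ in Theorem 2 cannot be replaced by $s^{o(K)}$ under ETH. As usual, $g$ below is computable and the $o(\cdot)$ is effective.

**Proposition 3.** *Under ETH, no correct solver runs in time $g(K)\,(Ls|P|)^{o(K)}$ on all instances that have a derivation of length $L$ and memory $s$ over $K$ static heuristics.*

### 4.2 Large Pools and Reactive Heuristics

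In the *black-box model*, the solver knows the variables and the heuristics, but learns about the constraints only by testing sets of assignments. Singletons are closed, and so are subsets of closed sets. A closed set contains at most one solution, which the test reports. A box is tested through the intersection of its sides, so Theorem 1 applies.

For the lower bounds, the solver may test arbitrary sets and use randomness. It must decide satisfiability with probability at least $2/3$ on every instance.

**Proposition 4.** *The following hold in the black-box model.*

*(a) Let $r\ge1$, $t\ge0$ and $K=8r+1$. There are $K$ static heuristics on $t+16r$ Boolean variables such that every solver needs at least $S\cdot2^{(K-1)/8}/72$ expected tests on some instance with $S=2^{t+r}$.*

*(b) Let $n$ be a large power of two. There are two history-free heuristics on $2n$ Boolean variables with the following property. Every solver needs $n^{(1-o(1))\log n}$ expected tests on some instance that can be refuted with at most $n(n+1)$ leaves by applying, at each node, one of the two heuristics directly to the current domains.*

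Taking $t$ proportional to $r$ in (a) rules out time $S^{1+o(1)}$, up to polynomial factors in the number of variables, when $K=\Theta(\log S)$. So in this model, the largest pool size that allows almost linear time is determined up to a factor of order $\log\log S$. Part (b) shows why dynamic heuristics are consulted through fixed trees.

## 5 Conclusion

For a small pool of static heuristics, exhaustive search can be made nearly as fast as the best combination in hindsight. The combination may switch at every node, restart, and share a bounded store of box nogoods. No reward or convergence assumption is needed.

Several questions remain. OHS may use memory comparable to its running time, and we do not know whether polynomial space suffices. The black-box overhead lies between $2^{\Omega(K)}$ and $(K+\log(DS))^{O(K)}\mathrm{poly}(D)$. Finally, Proposition 4(b) uses artificial heuristics, and leaves open what can be achieved for particular reactive heuristics such as `dom/wdeg`.

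## Appendix: Proofs

### A.1 Two Rounding Lemmas

An aligned box contained in a terminal box is terminal. Indeed, it either lies in a closed box or has the same single-block side.

**Lemma 1.** *For any partition into blocks, there is a cutting tree of size at most $2S-1$ whose boxes are aligned and whose leaves are terminal.*

*Proof.* Fix an optimal strategy. We prove the following by induction: if a node has box $B$ and $\sigma$ leaves below it, then every aligned box $C\subseteq B$ can be cut recursively into at most $2\sigma-1$ aligned terminal boxes.

At a leaf, $C$ is closed. Otherwise, suppose the node cuts coordinate $k$, and its subtrees have $\sigma_1$ and $\sigma_2$ leaves. Divide the $k$th side of $C$ into the blocks wholly to the left of the cut, those wholly to its right, and the block that straddles it. Some of these parts may be absent.

A straddling block has at least two elements, so its part of $C$ is terminal. The induction hypothesis applies to the other two parts. The total is at most $(2\sigma_1-1)+(2\sigma_2-1)+1=2\sigma-1$. ∎

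The next lemma applies the standard dyadic decomposition of boxes, also used by Abo Khamis *et al.* [2016], to a whole tree.

**Lemma 2.** *Fix hierarchies of height at most $\ell$, with $\ell\ge1$. For every cutting tree of size $\sigma$ with aligned boxes, there is a canonical tree of size at most $\sigma(2\ell)^K$, each leaf of which lies in a leaf of the given tree.*

*Proof.* An aligned interval $I$ is partitioned by the maximal hierarchy nodes that it contains. At most two of them have the same depth, since among three the parent of the middle one would lie in $I$. Either the root is the only such node, or all have depth between $1$ and $\ell$. So there are at most $2\ell$ of them. Call a product of such nodes, one for each side of an aligned box, a *piece* of that box. A box has at most $(2\ell)^K$ pieces.

Suppose that $B$ is cut into $B'$ and $B''$ by splitting a side $I$ into $I'$ and $I''$. Take a piece of $B$, with corresponding side $J\subseteq I$. Starting from $J$, replace any node that meets both $I'$ and $I''$ by its children, until none remains. Each resulting node is maximal in $I'$ or in $I''$, because it is either $J$ itself or the child of a node that meets both. Thus canonical cuts divide each piece of $B$ into pieces of $B'$ and $B''$.

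The box $X$ is its own only piece. Applying this step down the given tree yields a canonical tree whose leaves are distinct pieces of the $\sigma$ given leaves. ∎

### A.2 Proof of Theorem 1

Consider one phase, and let $M=(\ell+1)^K$ and $S'=2S(2\ell)^K$.

**Each round makes at most $S'$ tests.** By Lemmas 1 and 2, there is a canonical tree of size at most $S'$ whose leaves are all terminal. None of its leaves can be found non-terminal. It is therefore a candidate in every round, and the chosen tree is no larger.

**The tested terminal boxes cover $X$.** Suppose that a point $p$ lies in none of them at the end of the phase. In each round, consider the leaf of the chosen tree that contains $p$. It had not been found non-terminal, by the choice of the tree. It had not been found terminal, by our assumption. So it was untested, and it is tested in that round.

Hence $M$ distinct canonical boxes containing $p$ are tested, and all are non-terminal. Each coordinate of $p$ lies in at most $\ell+1$ hierarchy nodes, so these are all the canonical boxes that contain $p$. One of them is the product of the $K$ blocks of $p$. That box either has a side with at least two elements or is a single point. In both cases it is terminal, a contradiction.

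**The output covers $X$.** Suppose that $p$ lies in no returned box. Then in every phase it lies in an open terminal box that was tested, so one of its $K$ blocks is marked and replaced. The sum of the depths of these blocks in $\mathcal T_1,\dots,\mathcal T_K$ thus increases in each of the $KD+1$ phases. This is impossible, since the sum starts at $0$ and never exceeds $KD$.

**The hierarchies stay shallow.** Let $\lambda$ be the least positive integer such that

$$2^\lambda\ \ge\ 3(KD+1)\,S\,(2\lambda)^{2K}.$$

We have $2K\log(2\lambda)\le\lambda/2$ once $\lambda$ exceeds a constant multiple of $K\log(2K)$. Therefore $\lambda=O(\log(2DS)+K\log(2K))$.

We claim that $\ell\le\lambda$ in every phase. This holds in the first. A phase with $\ell\le\lambda$ makes at most $MS'\le2S(2\lambda)^{2K}$ tests, and each test adds at most one block. If the claim has held so far, each coordinate therefore has at most

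$$1+2(KD+1)\,S\,(2\lambda)^{2K}\le2^\lambda$$

blocks, and the claim holds in the next phase. The bound on the number of tests follows.

**Running time.** For a canonical box $B$, set $c(B)=1$ unless $B$ has been tested and found non-terminal. In that case, set

$$c(B)=\min_k\ \big(c(B_k^0)+c(B_k^1)\big).$$

Here $k$ ranges over the sides that are not single blocks, and $B_k^0,B_k^1$ result from the canonical cut of side $k$. Such a side exists, because a product of blocks is terminal.

The tree required in a round has size $c(X)$ and is recovered from the minimizers. With memoization, the recurrence is evaluated only on tested boxes. A round thus needs $O(KMS')$ dictionary operations, each costing $\mathrm{poly}(K,D)$. Over a phase, this gives $M^2S'\le2S(2\lambda)^{3K}$ times a polynomial in $K$ and $D$. Rebuilding the hierarchies costs $\mathrm{poly}(K,D)$ per block, which is within the same bound. Summing over the $KD+1$ phases completes the proof. ∎

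### A.3 A Grid Lemma

A *router* is a rooted tree in which each internal node holds some boxes. The node sends each point to one of its children, according only to which of these boxes contain the point.

**Lemma 3.** *Consider a router with $\Lambda$ leaves, depth at most $j$, and at most $F$ boxes per node. There is a cutting tree of size at most $\Lambda(2jF+1)^K$ such that the points of any one of its leaves all reach the same leaf of the router.*

*Proof.* Start with $X$ at the root. When a box arrives at an internal node, cut it completely along the boundaries of the sides of that node's boxes. There are at most $2F$ such boundaries per coordinate. Each resulting part is contained in, or disjoint from, each of the node's boxes. So it can be sent as a whole to one child.

Fix a leaf $v$ of the router. The boundaries held on the path to $v$ define a grid with at most $(2jF+1)^K$ cells. The boxes that arrive at $v$ are distinct cells of this grid. Summing over $v$ gives the bound. ∎

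### A.4 Proof of Proposition 1

Take single leaves as blocks, and the trees $\mathcal T_k$ themselves as hierarchies. For a canonical box $B$, let $f(B)$ be the least size of a canonical tree that starts from $B$ and has closed leaves. Lemma 2 gives $f(X)\le S(2D)^K$.

For an integer $Q\ge2$, put $W=KDQ$ and $F=W(D+1)^K$. We define a procedure $\mathrm{Cover}(B,i)$. For $i=0$, it succeeds exactly when $B$ is closed. For $i\ge1$, it starts with no accepted boxes, and repeats the following at most $W$ times, stopping once the accepted boxes cover $B$:

- Choose a point $p\in B$ outside the accepted boxes.
- Call $\mathrm{Cover}(C,i-1)$ for every canonical box $C$ with $p\in C\subseteq B$, and accept those on which it succeeds.

The procedure succeeds if the accepted boxes finally cover $B$.

**If $f(B)\le Q^i$, then $\mathrm{Cover}(B,i)$ succeeds.** This is clear for $i=0$. For $i\ge1$, take an optimal canonical tree for $B$. Its depth is at most $KD$. Call a node *heavy* if it has more than $Q^{i-1}$ leaves below it. Heavy nodes are internal, and each depth has at most $Q-1$ of them.

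The maximal nodes that are not heavy therefore partition $B$ into at most $KD(Q-1)+1\le W$ boxes, each with $f\le Q^{i-1}$. By induction, every iteration accepts the member of this partition that contains $p$, and this member is new. So $W$ iterations suffice.

**Producing a strategy.** Let $j=\lceil(K+2)/\varepsilon\rceil$. Run $\mathrm{Cover}(X,j)$ with $Q=2,4,8,\dots$ until it succeeds, which happens for some $Q\le2f(X)^{1/j}$.

The accepted calls form a router of depth $j$ with at most $F^j$ leaves. Each node sends a point to the first accepted box that contains it, or to its first child if there is none. A point starting at the root always stays inside the current box, and ends in a closed one. The cutting tree of Lemma 3 is therefore a strategy.

**Running time.** Each call makes at most $F$ recursive calls, so there are at most $2F^j$ calls. An uncovered point is found by comparing each of at most $(2F+1)^K$ grid cells with at most $F$ boxes. This happens at most $W+1$ times per call. The construction of Lemma 3 handles at most $F^j(2jF+1)^K$ boxes at each level, and compares each with at most $F$ boxes.

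As $K$ and $j$ are fixed, the total time over all values of $Q$ is at most

$$F^{j+K+2}\,\mathrm{poly}(D)\ \le\ f(X)^{1+\varepsilon}\,\mathrm{poly}(D)\ \le\ S^{1+\varepsilon}\,\mathrm{poly}(D).\qquad∎$$

### A.5 Proofs of Proposition 2 and Theorem 2

**Part (a).** We attach a box $B$ to each search node, with closure $E$, and maintain two properties. The set $E$ lies in every side of $B$, and the closure of $P|B$ lies in $E$. At the root, take $B=X$.

Suppose that the node consults $h_k$, which proposes the decision at node $u$ of $\mathcal T_k$. Since $E$ meets both children of $u$, the boundary between them passes through the $k$th side of $B$. Cut $B$ there, and give the two parts to the two search children. The first property is preserved.

For the second, let $B'$ be one of the parts. The closure of $P|B'$ lies in $E\subseteq u$. Every assignment of $u$ in the $k$th side of $B'$ satisfies the corresponding branch of the decision. Hence GAC on that side's constraint removes all values violating this branch. The closure of $P|B'$ is also arc consistent for $P$, so it lies in the closure of the search child.

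At a leaf, $E$ has at most one element, so its box is closed. We have built a strategy of size $L$.

**Part (b).** Apply the same construction to each run, with the nogoods of earlier runs added to $P$. A run of $h_k$ cuts only coordinate $k$. The leaves it visits thus correspond to consecutive intervals that start at the beginning of the $k$th order. The prefix that it records lies in their union.

Let $B_t$ be the box of the $t$th leaf overall. For each $k$, take the longest prefix covered in this way by a run of $h_k$ up to leaf $t$. If it is nonempty, let $N_t$ contain the box with this prefix as its $k$th side and $\Omega$ as every other side.

Each recorded nogood is implied by a nogood of $N_{t-1}$, which gives condition 1. A prefix grows only by the interval of $B_t$, which gives condition 2. The last run covers its whole order, which gives condition 3.

**Part (c).** We use binary search along the derivation, a standard device in proof complexity [Pudlák and Buss, 1994]. Define a router on pairs $(a,b)$, with root $(0,L)$. If $b-a\ge2$, let $m=\lfloor(a+b)/2\rfloor$. The node holds $N_m$, and sends a point to $(a,m)$ if it lies in $\bigcup N_m$, and to $(m,b)$ otherwise. This router has $L$ leaves and depth at most $\lceil\log L\rceil$.

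A point that reaches $(a,b)$ lies in $\bigcup N_b$ but not in $\bigcup N_a$. Now apply Lemma 3, and let $A$ be a resulting box that reaches $(t-1,t)$. By condition 2, $A\subseteq B_t$.

Moreover, $A$ is disjoint from each $C\in N_{t-1}$, so some side of $A$ is disjoint from the corresponding side of $C$. The constraint for that side alone implies $\neg C$. Thus every constraint in condition 1 is implied by a single constraint of $P|A$. The closure of $P|A$ is then contained in the closure of condition 1, and $A$ is closed. The size bound is that of Lemma 3. ∎

**Proof of Theorem 2.** If $\alpha$ is a solution, then by Theorem 1 the point $(\alpha,\dots,\alpha)$ lies in a returned closed box $B$. Propagation preserves solutions, so the closure of $P|B$ is $\{\alpha\}$. Conversely, a closure consisting of one assignment is a solution. The tests therefore reveal exactly the solutions of $P$.

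Each step of Section 2 takes time polynomial in $|P|$ and $K$, so Theorem 1 gives the first bound. Substituting Proposition 2(c) gives the second. ∎

### A.6 Proof of Proposition 3

Under ETH, no algorithm decides whether an $n$-vertex graph has a $K$-clique in time $g(K)n^{o(K)}$ [Chen *et al.*, 2006].

Given a graph, take variables $x_1,\dots,x_K$ ranging over its vertices, and constrain each pair to be adjacent. Let $h_k$ begin with all the values of $x_k$. Then the assignments with $x_k=v$ form an interval $J_{k,v}$ of the $k$th order.

For $i<j$ and vertices $v,w$ that are equal or non-adjacent, consider the box with $i$th side $J_{i,v}$, $j$th side $J_{j,w}$, and all other sides $\Omega$. Propagation fails on it, so it is closed.

If there is no $K$-clique, these boxes cover $X$. Indeed, for any point $(\alpha_1,\dots,\alpha_K)$, two of the vertices $\alpha_k(x_k)$ are equal or non-adjacent. Storing the boxes one after another is a derivation with $L,s\le K^2n^2$.

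Run the supposed solver for the corresponding time bound, and answer that a clique exists unless it reports unsatisfiability. This decides the clique problem in time $g'(K)n^{o(K)}$, a contradiction. ∎

### A.7 Proof of Proposition 4

Take Boolean variables $y_1,\dots,y_t$, $x_1,\dots,x_n$ and $z_1,\dots,z_n$, and integers $1\le r<m\le n$. A nonempty set of assignments *fixes* a variable if all its members agree on it.

For each $\eta\in\{0,1\}^t$, choose a set $Z_\eta$ of $r$ variables among the $x_i$. The instance has no solution. A set is closed if it is empty, or fixes some $z_i$ to $1$, or fixes $y$ to some $\eta$ and satisfies one of these conditions:

- (i) it fixes all of $Z_\eta$;
- (ii) it fixes at least $m$ of the $x_i$.

This is a valid test.

**Lemma 4.** *Let $q=\min\{(n/m)^r,2^m\}$. If the sets $Z_\eta$ are independent and uniform, every solver makes at least $2^tq/72$ tests in expectation.*

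*Proof.* Fix $\eta$ and all the sets $Z_{\eta'}$ with $\eta'\ne\eta$. We compare the real instance with two others.

The *null* instance drops condition (i) for $\eta$. The *planted* instance has the single solution $(y,x,z)=(\eta,\xi,0)$, with $\xi$ uniform. In it, all sets containing the solution are open, except its singleton, and other sets are answered as in the null instance. Both tests are valid.

The three instances can differ only on sets that fix $y=\eta$, which we call *relevant*. On a given set, the real and null answers differ only if the set fixes fewer than $m$ of the $x_i$, including all of $Z_\eta$. This has probability at most $\binom mr/\binom nr\le(m/n)^r\le1/q$. The planted and null answers differ only if the set fixes at least $m$ of the $x_i$, all in agreement with $\xi$. This has probability at most $2^{-m}\le1/q$.

Let $\mathcal E$ be the event that the solver reports unsatisfiability after at most $q/12$ relevant tests. Fix the solver's random bits. Its tests on the null instance do not depend on $Z_\eta$ or $\xi$. By a union bound over the first $\lfloor q/12\rfloor$ relevant ones, the probability of $\mathcal E$ on either other instance is within $1/12$ of its probability on the null instance.

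On the planted instance, $\mathcal E$ has probability at most $1/3$. So on the real instance it has probability at most $1/2$. There, the solver reports unsatisfiability with probability at least $2/3$. It therefore makes more than $q/12$ relevant tests with probability at least $1/6$.

A test is relevant for at most one $\eta$, so summing over $\eta$ proves the lemma. ∎

**Part (a).** Take $n=8r$ and $m=2r$, so that $q=4^r$. The pool has one static heuristic that begins with the $y$ variables and, for each $i$, one that begins with $x_i$.

Branching on $y$ and then on $Z_y$ gives a strategy of size $2^{t+r}$. Conversely, a closed set contains at most $2^{n-r}$ of the $2^{t+n}$ assignments with $z=0$. Hence $S=2^{t+r}$. By Lemma 4, some choice of the sets $Z_\eta$ requires $2^{t+2r}/72=S\cdot2^r/72$ expected tests.

**Part (b).** Take $t=0$, $n=2^r$ and $m=r^2$, with $r\ge5$. Then $q=n^{r-2\log r}=n^{(1-o(1))\log n}$, and there is a single hidden set $Z$.

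The first heuristic branches on the first unassigned $z_i$. The second branches on $x_i$, where $i$ is the number of assigned $z$ variables. Each falls back on the first unassigned variable when its choice is unavailable.

Treat the members $x_i$ of $Z$ in increasing order of index. For each, apply the first heuristic until $i$ of the $z$ variables are assigned, and then apply the second. Every branch $z_j=1$ closes at once. There are $2^r=n$ other leaves, all closed by (i), and the path to each has at most $n$ branchings on $z$ variables. So the tree has at most $n(n+1)$ leaves, while Lemma 4 gives the stated lower bound. ∎
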